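# Beyond Markov Equivalence: Generic Identifiability in Differentiable Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized likelihood scores select a sparsest directed acyclic graph (DAG) among those that fit the data. Whether this is the causal DAG has so far been decided one model at a time. We give a general answer. Each variable may have its own state space and its own regular analytic family of distributions, and its parents enter through an affine layer followed by any analytic map. For almost every parameter, each true edge appears with its true direction in every DAG that fits, even when the competing DAG uses arbitrary measurable functions of the parents. There are only two exceptions: a Gaussian cause whose effect has a quadratic log-likelihood, and a categorical cause whose effect has a likelihood of finite rank. Both exceptions occur, and they are strictly larger than the linear Gaussian and multinomial models. Outside them, the differentiable program recovers the DAG itself, without faithfulness.

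## 1 Introduction

Differentiable structure learning fits a DAG by minimizing a score subject to a smooth acyclicity constraint (Zheng et al., 2018, 2020). Deng et al. (2024) proposed the program

$$\min_\psi\ \ell_n(\psi)+p_{\lambda,\delta}(B(\psi))\quad\text{subject to}\quad h(B(\psi))=0. \tag{1}$$

Here $\ell_n$ is the average negative log-likelihood, $B(\psi)$ is a weighted adjacency matrix, $p_{\lambda,\delta}$ is a concave penalty, and $h$ vanishes exactly on DAGs. Their analysis applies to general likelihoods, and identifies the population minimizers with the sparsest parameters that reproduce the true distribution.

This leaves open which graphs those parameters describe. For a faithful linear Gaussian model they form the Markov equivalence class. For several special models they reduce to the true DAG. For a general likelihood, such as a neural network on a mix of counts, proportions and binary variables, no comparable theory is available. The generality of (1) has outrun the results needed to interpret its output.

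**Contributions.** We show that, for almost every parameter, an edge can be ambiguous in only two situations.

1. (Section 4.1) Every other edge is identifiable, on every DAG and for every combination of regular families (Theorem 1). The criterion depends only on the two endpoints of the edge.
2. (Section 4.2) The two exceptions cannot be narrowed to the linear Gaussian and multinomial models (Proposition 1).
3. (Section 4.3) For nonpolynomial mechanisms whose causes take infinitely many values, regularity of the families is unnecessary (Theorem 2). This covers mixture density networks.
4. (Section 5) In the absence of exceptional edges, (1) consistently recovers the true DAG, even when infinitely many parameters give the same distribution (Theorem 3).

## 2 Related work

Identifiability beyond Markov equivalence is known for linear non-Gaussian models (Shimizu et al., 2006), additive noise models (Peters et al., 2014), post-nonlinear models (Zhang and Hyvärinen, 2009), location-scale models (Immer et al., 2023), and quadratic variance functions (Park and Raskutti, 2018). Janzing et al. (2009) treat second-order exponential models, and Mishra and Mitra (2026) treat edges between ordinal and exponential-family variables. Several of these results allow nonparametric noise or hold at every parameter, so ours do not subsume them. Each relies on the form of its particular model.

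The closest work is Bodik and Chavez-Demoulin (2023). Their conditionals lie in exponential families, with parameters that are arbitrary functions of the parents. They give bivariate conditions and extend them to DAGs in which every pair is conditionally identifiable. Their roots are unrestricted, whereas ours belong to the model's families. We need no exponential-family structure, and we orient an edge even when other edges are ambiguous.

In the opposite direction, Geiger and Heckerman (2002) study models in which all variable orders give the same set of distributions, with the Gaussian and multinomial as examples. Failure of identifiability is a much weaker property: one order need only reproduce a non-null part of the model of another. Within differentiable learning, Deng and Aragam (2025) treat binary data, and Deng et al. (2026) give finite-sample guarantees for generalized linear models (GLMs). Both target the set of sparsest representations.

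Our proofs borrow several ideas. Analyticity is used as in proofs of generic faithfulness (Meek, 1995). Lemmas 2 and 3 adapt the principle that finite-dimensional Bayesian updating forces exponential structure (Ferrante and Runggaldier, 1990). Zero-free moment generating functions are used as in Cramér (1936). Lemma 5 uses the construction of Krener (1974) and is inspired by arguments with chains of rational curves (Nadel, 1991). To our knowledge, the link in Lemma 4 between complex zeros and the geometry of the model is new.

## 3 Preliminaries

**The model.** Variable $X_j$, $j\in[p]$, takes values in a separable metric space $\mathcal X_j$ with a $\sigma$-finite Borel measure $\mu_j$ of full support. It has

- a family of densities $F_j=\{f_j(\cdot;\eta):\eta\in\Omega_j\}$, with $\Omega_j\subset\mathbb R^{d_j}$ open;
- a feature map $s_j:\mathcal X_j\to\mathbb R^{r_j}$, usually the identity or a one-hot code;
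- a *head* $\nu_j:\Gamma_j\times\mathbb R^{m_j}\to\Omega_j$, where $\Gamma_j$ is a point or a connected open subset of a Euclidean space.

Write $q_j(y;\gamma,z)=f_j(y;\nu_j(\gamma,z))$. A DAG $G$ and parameters $\psi=(\gamma_j,b_j,W_{ij})$ define

$$P_\psi(x)=\prod_{j=1}^p q_j\Big(x_j;\ \gamma_j,\ b_j+\sum_{i\in \mathrm{PA}_j}W_{ij}s_i(x_i)\Big). \tag{2}$$

The parameter space $\Psi_G$ lets $\gamma_j\in\Gamma_j$, the biases $b_j$, and the matrices $W_{ij}$ vary freely. In a GLM, the head is the inverse link and $\gamma_j$ is a dispersion parameter. In a neural network, $(b_j,W_{ij})$ is the first layer and $\gamma_j$ contains the remaining parameters. As in Zheng et al. (2020), we set $B(\psi)_{ij}=\|W_{ij}\|$.

**Assumption 1.** Each $f_j$ is positive, jointly continuous, and real analytic in $\eta$. Each $s_j$ is continuous and nonconstant. Each $\nu_j$ is real analytic and onto, and $q_j$ is not constant in $z$.

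**Assumption 2.** For every $j$:

1. For each $\eta$, the constant function and the $d_j$ functions $\partial_{\eta_l}\log f_j(\cdot;\eta)$ are linearly independent.
2. If positive multiples of $f_j(\cdot;\eta_n)$ converge pointwise to a positive integrable function, then $\eta_n$ converges in $\Omega_j$.
3. For all $y$ and $\gamma$, $\sup_z q_j(y;\gamma,z)<\infty$.

The first two conditions concern only the family, so the head may be arbitrarily overparametrized. They hold for every full minimal exponential family with an open natural parameter space. Indeed, the natural parameters then converge, and integrability places their limit in that space. They also hold for the logistic location-scale family, and for Student's with fixed degrees of freedom. The third condition holds for discrete variables, for location models with bounded noise density, and whenever each $\nu_j(\gamma,\cdot)$ has relatively compact range, as with sigmoid or tanh hidden units.

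**Identifiability.** Competing explanations keep the families $F_j$, but may ignore the features and heads.

**Definition 1.** A DAG $H$ *represents* a distribution if that distribution has a density
$$\prod_j f_j\big(x_j;\eta_j(x_{\mathrm{PA}^H_j})\big)$$
for some measurable functions $\eta_j$ with values in $\Omega_j$.

Every model of the form (2) on $H$ is such a competitor. "Null" and "almost every" refer to Lebesgue measure when applied to parameters.

## 4 Which edges can be reversed?

### 4.1 Provably orienting edges

**Definition 2.** An edge $i\to j$ is *exceptional* if one of the following holds.

- **Gaussian type.** The vector $s_i(X_i)$ is Gaussian, possibly degenerate, under every member of $F_i$. Moreover, for all $y,\gamma$, the function $\log q_j(y;\gamma,z)$ is a polynomial in $z$ of degree at most two.
- **Categorical type.** The map $s_i$ takes finitely many values. Moreover, $q_j$ has *finite rank*: for each $\gamma$, the densities $q_j(\cdot;\gamma,z)$, $z\in\mathbb R^{m_j}$, span a finite-dimensional space.

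**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $G$ be any DAG. For almost every $\psi\in\Psi_G$, every DAG that represents $P_\psi$ contains all adjacencies of $G$, and contains each nonexceptional edge of $G$ with its true direction.*

*In particular, if $G$ has no exceptional edge, every representing DAG contains $G$, and $G$ is the unique sparsest one.*

There is no restriction on the degrees, and faithfulness is not assumed. The criterion is usually immediate to check.

**Corollary 1.** *Under the same assumptions, the edge $i\to j$ is identifiable for almost every $\psi$ in each of the following cases.*

1. *The map $s_i$ takes infinitely many values, and $s_i(X_i)$ is non-Gaussian under at least one member of $F_i$.*
2. *The map $s_i$ takes infinitely many values, and $\log q_j$ is not a polynomial in $z$ of degree at most two.*
3. *The map $s_i$ takes finitely many values, and the members of $F_j$ are linearly independent.*

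With identity features, the first case orients every edge leaving an unbounded count, a continuous positive variable, or a continuous proportion, whatever the model for the child. The second covers logistic and Poisson children and all networks with bounded hidden units. The third covers Gaussian, Poisson and gamma children (Teicher, 1963; Yakowitz and Spragins, 1968).

For example, consider a network mixing linear Gaussian, logistic, Poisson and gamma regressions. Only Gaussian-to-Gaussian and binary-to-binary edges can be ambiguous.

**Idea of the proof.** If an edge can be reversed on a non-null set, it can be reversed at every parameter. We may therefore switch off all other edges. Reversal then requires $F_j$ to be closed under averaging over the cause.

Now consider the moment generating function of a feature of the cause. If it has no complex zero, that feature is Gaussian. If it has a zero of order $k$, we continue the averaging identity to that zero. Averaging degenerates there to the differential operator $(1+c\,\partial_z)^k$. A finite-dimensional family that is closed under these operators has finite rank.

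### 4.2 The exceptions are necessary

One might expect a reversible edge to be linear Gaussian, or to join two categorical variables. Both expectations are false.

**Proposition 1.** *There are two models on $1\to2$ satisfying Assumptions 1 and 2 for which $2\to1$ represents every $P_\psi$.*

1. *In the first, $X_1$ is Gaussian, but no change of variable makes $F_2$ a Gaussian family.*
2. *In the second, $X_1$ is binary and $X_2$ is continuous, with strictly monotone likelihood ratios.*

**Remark 1.** Being exceptional is necessary for generic reversibility, but not sufficient. For instance, the proof shows that a Gaussian cause must also have a free variance.

### 4.3 Singular families

Finite mixtures violate Assumption 2. The following result does not need that assumption.

**Theorem 2.** *Let Assumption 1 hold. Suppose that for every edge $i\to j$ of $G$, the map $s_i$ takes infinitely many values, and for some $y,\gamma$ the function $\log q_j(y;\gamma,\cdot)$ is not a polynomial of degree at most $d_i$. Then, for almost every $\psi\in\Psi_G$, every DAG that represents $P_\psi$ contains $G$.*

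This applies to mixture density networks with sigmoid or tanh hidden units, since $\log q_j$ is then bounded and nonconstant in $z$.

## 5 Recovering the DAG with the regularized log-likelihood

The quasi-MCP penalty of Deng et al. (2024) is the entrywise sum of
$$p_{\lambda,\delta}(t)=\begin{cases}\lambda\big(t-t^2/(2\delta)\big),&0\le t\le\delta,\\ \lambda\delta/2,&t>\delta.\end{cases}$$
Allow weights between all pairs of nodes, and solve (1) over a compact set containing the true parameter $\psi^0\in\Psi_{G^0}$. Let $K$ be the resulting compact feasible set. The data are $n$ i.i.d. draws from $P_{\psi^0}$.

**Theorem 3.** *Suppose that Theorem 2 applies to $G^0$, or that Theorem 1 applies and $G^0$ has no exceptional edge. Let $\psi^0$ lie outside the corresponding null set, and assume $\mathbb E\sup_{\psi\in K}|\log P_\psi(X)|<\infty$. Then, for all sufficiently small $\lambda,\delta>0$, independent of $n$:*

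1. *Every population minimizer of (1) has distribution $P_{\psi^0}$ and graph $G^0$.*
2. *Almost surely, for all large $n$, every sample minimizer $\hat\psi$ satisfies $\{(i,j):B(\hat\psi)_{ij}>\delta\}=G^0$.*

**Remark 2.** Theorem 5 of Deng et al. (2024) equates the minimizing graphs with the whole Markov equivalence class for general faithful models. This requires every equivalent DAG to represent the distribution within the model. By Theorem 1, that requirement generically fails as soon as the equivalence class leaves one nonexceptional edge undirected.

## 6 Conclusion

For the models (2), ambiguity about direction is generically confined to two explicit types of edge. When neither type is present, the regularized likelihood identifies the causal graph.

The results concern global minimizers and almost every parameter. They use free biases and analytic heads, which excludes ReLU networks. They also leave undecided the edges between two finite-state variables, which are always exceptional. Removing these restrictions and quantifying the likelihood gap remain open.

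## Appendix A. Preliminary Technical Results

We use four standard facts.

- A nonzero real analytic function on a connected open set has a null zero set.
- The critical values of a smooth map form a null set (Sard). Since $\nu_j$ is analytic and onto, its regular points are therefore dense, and so is their image.
- An entire function of order at most two with no zeros is the exponential of a polynomial of degree at most two (Hadamard).
- Finitely many linearly independent functions have an invertible evaluation matrix at suitable points. Thus membership in a finite-dimensional function space is expressed by linear relations among finitely many values. It is preserved under pointwise limits, and under differentiation and integration in a parameter.

**Ratio charts.** Fix a family $F$ of dimension $d$ satisfying Assumption 2, and a parameter $\eta^*$. By Assumption 2(1), there are points $y_0,\dots,y_d$ such that
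$$R(g)=\big(g(y_l)/g(y_0)\big)_{l=1}^d$$
gives analytic coordinates $\eta\mapsto R(f(\cdot;\eta))$ near $\eta^*$, with open range $U$. In these coordinates, $f(y;\eta)/f(y_0;\eta)$ is an analytic function $\Phi_y$ on $U$. A function $g$ with $g(y_0)>0$ and $R(g)\in U$ is proportional to a member of this chart exactly when
$$g(y)=g(y_0)\,\Phi_y(R(g))\quad\text{for all }y. \tag{3}$$

Assumption 2(2) shows that $\eta$ is determined by the density, as one sees by alternating two parameters. It also shows that a positive integrable pointwise limit of multiples of members is again such a multiple, and that the parameters converge to its parameter.

Call an order of the nodes *admissible* for $\psi$ if the complete DAG in that order represents $P_\psi$. After numbering the nodes in that order, put
$$P_j(x_{\le j};\psi)=\int P_\psi\,d\mu_{j+1}\cdots d\mu_p.$$

**Lemma 1 (zero-one law).** *Under Assumptions 1 and 2, suppose an order is admissible on a non-null subset of $\Psi_G$. Then each $P_j$ is continuous in $x$ and analytic in $\psi$. Moreover, $P_j(x_{<j},\cdot\,;\psi)$ is proportional to a member of $F_j$ for every $x_{<j}$ and every $\psi\in\Psi_G$.*

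For the remaining lemmas, fix an edge $i\to j$. Write $q_y(a)=q_j(y;a)$ for $a=(\gamma,z)\in A=\Gamma_j\times\mathbb R^{m_j}$. A vector $e\in\mathbb R^{m_j}$ is identified with $(0,e)$, and $\partial_e$ is the corresponding derivative. A *projection* is a function $\xi=u^\top s_i$.

For $a'\in\Gamma_i\times\mathbb R^{m_i}$, let $\mathcal S(a')$ be the span of the constant function and the functions $\partial_{a'_l}\log q_i(\cdot;a')$. Let $\mathcal T$ be the intersection of those $\mathcal S(a')$ that have maximal dimension. Then $\dim\mathcal T\le d_i+1$.

**Lemma 2.** *Let Assumption 1 hold. Fix $y$ and a positive function $\rho$ on $\mathcal X_i$. Suppose that*
$$x\mapsto\rho(x)\,q_i(x;a')\,q_y(\gamma,b+Ws_i(x))$$
*is proportional to a member of $F_i$ for a non-null set of $(a',\gamma,b,W)$. If $\partial_e^n\log q_y\not\equiv0$ for some $e$, then $\xi,\dots,\xi^n\in\mathcal T$ for every projection $\xi$. Consequently, if $s_i$ takes infinitely many values, $\log q_y$ is a polynomial in $z$ of degree at most $d_i$.*

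The last three lemmas assume Assumptions 1 and 2, together with the following conditions for all $f\in F_i$ and all $\gamma,b,W$:

- **(R1)** For each $y$, the function $x\mapsto f(x)\,q_y(\gamma,b+Ws_i(x))$ is proportional to a member of $F_i$.
- **(R2)** The density $y\mapsto\mathbb E_f\,q_y(\gamma,b+Ws_i(X_i))$ belongs to $F_j$.

**Lemma 3.** *Let $f\in F_i$ and let $\xi$ be a projection.*

1. *For all small real $\alpha$, $fe^{\alpha\xi}$ is proportional to a member of $F_i$.*
2. *If $s_i$ takes infinitely many values, the maximal degree $D$ of $\log q_y$ in $z$ is at least two, and $\mathbb E_f e^{t|\xi|^D}<\infty$ for some $t>0$.*
3. *The function $M(\alpha)=\mathbb E_f e^{\alpha\xi}$ is entire of order at most two.*

**Lemma 4.** *Suppose that some $M$ as in Lemma 3 has a complex zero of order $k$. Let $a_0$ be a regular point of $\nu_j$, and let $e\in\mathbb R^{m_j}$. There are a neighborhood $O$ of $a_0$, an analytic family of local diffeomorphisms $m_c:O\to A$ for $|c|<c_0$, and an analytic function $\omega$, such that $m_0(a)=a$, $\partial_cm_c(a)|_{c=0}=ke$, and*
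$$q_y(m_c(a))=\omega(a,c)\,(1+c\,\partial_e)^kq_y(a)\quad\text{for all }y. \tag{4}$$

**Lemma 5.** *Under the hypothesis of Lemma 4, $q_j$ has finite rank.*

## Appendix B. Detailed Proofs

### B.1 Proof of Theorem 1

There are finitely many orders. After discarding a null set of parameters, every admissible order therefore satisfies the hypothesis of Lemma 1. If $H$ represents $P_\psi$, each topological order of $H$ is admissible. Fix such an order, number the nodes accordingly, and let $i\to j$ be an edge of $G$.

**Step 1: the adjacency is present.** Let $v=\max(i,j)$. Regard $P_v$ as a function $g(x_i,x_j)$, with its other arguments fixed, and consider
$$\log\frac{g(x_i,x_j)\,g(x_i',x_j')}{g(x_i,x_j')\,g(x_i',x_j)}. \tag{5}$$
By Lemma 1, this is analytic in $\psi$.

Set all weights except $W_{ij}$ to zero. Since $s_i$ is nonconstant and $q_j$ depends on $z$, the remaining parameters and the evaluation points can be chosen to make (5) nonzero. At those points, (5) is then nonzero for almost every $\psi$. Discard the resulting null sets, one for each order and edge.

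If $i$ and $j$ are nonadjacent in $H$, then $P_v$ is almost everywhere a product of two factors, one free of $x_i$ and the other free of $x_j$. By continuity, (5) vanishes everywhere. This is a contradiction, so $i$ and $j$ are adjacent in $H$.

**Step 2: reduction to two variables.** Suppose that $j$ precedes $i$. The conclusion of Lemma 1 holds at every parameter, so we may again set all weights except $W_{ij}$ to zero. Since $\nu_i$ is onto, $X_i$ can have any density in $F_i$. Lemma 1 at node $i$ is now (R1), and at node $j$ it is (R2). It remains to show that the edge is exceptional.

**Step 3: finitely many feature values.** Choose $f\in F_i$ and a nonconstant projection $\xi$. By full support, $\xi$ is nondegenerate under $f$. It is finite-valued, so it is not Gaussian. By Lemma 3(3) and Hadamard's theorem, $M$ has a zero. Lemma 5 shows that the edge has categorical type.

**Step 4: infinitely many feature values.** We first show that $q_j$ does not have finite rank. Choose $\gamma$ at which $q_j$ depends on $z$. By Lemma 2,
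$$q_y(\gamma,z)=q_y(\gamma,0)e^{Q_y(z)},$$
where $Q_y$ is a polynomial with $Q_y(0)=0$. Exponentials of distinct such polynomials are linearly independent, as one sees by restricting to a generic line and comparing growth.

Finite rank would therefore leave only finitely many polynomials $Q_1,\dots,Q_L$. The sets $\{y:Q_y=Q_l\}$ are closed and form a finite partition, so they are open and have positive measure. Integration in $y$ gives
$$\sum_l p_le^{Q_l(z)}=1,\qquad p_l>0.$$
Linear independence forces every $Q_l$ to vanish, contrary to the choice of $\gamma$.

By Lemma 5, no $M$ has a zero. Hadamard's theorem now shows that every projection is Gaussian under every $f\in F_i$. Thus $s_i(X_i)$ is Gaussian. For a nonconstant projection, the bound $\mathbb E_fe^{t|\xi|^D}<\infty$ forces $D\le2$. The edge has Gaussian type. ∎

### B.2 Proof of Theorem 2

Suppose that an order which is not topological for $G$ is admissible on a non-null set. Integrate out nodes from the end of this order, as long as the last node is a sink of the remaining subgraph of $G$. This stops at a node $i$ with a remaining child $j$.

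The remaining density is a product of true factors. For each admissible $\psi$ and almost every value $x'$ of the other remaining variables, it is proportional, as a function of $x_i$, to a member of $F_i$.

The set of $(\psi,x')$ with this property is Borel, being the projection of a closed set along the $\sigma$-compact space $\Omega_i$. By Fubini's theorem, its section in $\psi$ is non-null for almost every $x'$. The set of $y$ for which $\log q_y$ is not a polynomial in $z$ of degree at most $d_i$ is open and nonempty. We can therefore choose such an $x'$ with $x'_j$ in this set.

By Fubini's theorem again, we can fix all parameters except $(\gamma_i,b_i,\gamma_j,b_j,W_{ij})$ and retain a non-null set. The other parents of $i$ and $j$ only shift the biases. The other children of $i$ contribute a fixed positive factor $\rho(x_i)$. This contradicts Lemma 2.

Hence, almost everywhere, all admissible orders are topological for $G$. For these orders each $P_v$ is a product of true factors, so it is continuous in $x$ and analytic in $\psi$. Step 1 of B.1 completes the proof. ∎

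### B.3 Proof of Theorem 3

Let $\ell(\psi)=-\mathbb E\log P_\psi(X)$, which is continuous on $K$. Its minimizers form the compact set $\mathcal E=\{\psi\in K:P_\psi=P_{\psi^0}\}$. The graph of every element of $\mathcal E$ contains $G^0$. By compactness, there is $\tau>0$ such that $B(\psi)_{ij}>\tau$ for every $\psi\in\mathcal E$ and every true edge.

The subset of $K$ on which some true edge has strength at most $\tau$ is compact and disjoint from $\mathcal E$. On this subset, $\ell\ge\ell(\psi^0)+\kappa$ for some $\kappa>0$. Take $\delta<\tau$ and $\lambda\delta|G^0|/2<\kappa$, where $|G^0|$ counts edges. Then this subset contains no population minimizer.

Elsewhere, the objective is at least $\ell(\psi^0)+\lambda\delta|G^0|/2$. Equality holds exactly when $\psi\in\mathcal E$ and all false edges vanish. This proves the first claim.

A criterion that is continuous on a compact parameter set and has an integrable envelope obeys the uniform strong law (Jennrich, 1969). Hence the sample minimizers approach the set of population minimizers uniformly, almost surely. On that set, true edges exceed $\tau>\delta$ and false edges vanish. The second claim follows. ∎

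### B.4 Proof of Lemma 1

Each $P_j$ is positive. It is also finite: bound the factors of nodes $1,\dots,j$ using Assumption 2(3), and integrate the others in reverse topological order of $G$.

We use downward induction. The function $P_p$ is continuous in $x$ and analytic in $\psi$. Suppose the same is true of $P_j$.

For admissible $\psi$, continuity and full support show that $P_j(x_{<j},\cdot\,;\psi)$ is proportional to a member of $F_j$ for almost every $x_{<j}$. These points are dense, so Assumption 2(2) extends the statement to every $x_{<j}$.

Fix $x_{<j}$ and put $g_\psi=P_j(x_{<j},\cdot\,;\psi)$. Let $Z$ be the set of $\psi$ for which $g_\psi$ is proportional to a member $f_j(\cdot;\eta(\psi))$. Then $Z$ is non-null. By Assumption 2(2), $Z$ is closed and $\eta$ is continuous on $Z$.

In a small ball around any of its points, $Z$ is therefore defined by the analytic equations (3). So it either fills that ball or is null in it. The first alternative occurs somewhere, because $Z$ is non-null. It also occurs at every limit point of the interior of $Z$. Since $\Psi_G$ is connected, $Z=\Psi_G$.

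The ratio charts show that $\eta$ is analytic in $\psi$, and Assumption 2(2) shows that it is continuous in $x_{<j}$. The identity
$$P_{j-1}(x_{<j};\psi)=g_\psi(y_0)/f_j(y_0;\eta(\psi))$$
completes the induction. ∎

### B.5 Proof of Lemma 2

Let $d+1=\max_{a'}\dim\mathcal S(a')$. Write $\beta=(\gamma,b,W)$ and $L_\beta(x)=\log q_y(\gamma,b+Ws_i(x))$.

Suppose that some first derivative of $L_\beta$ in $\beta$ lies outside some $\mathcal S(a')$ of maximal dimension. Choose $x_0,\dots,x_{d+1}$ so that the map
$$(a',\beta)\mapsto\left(\log\frac{\rho(x_l)\,q_i(x_l;a')\,e^{L_\beta(x_l)}}{\rho(x_0)\,q_i(x_0;a')\,e^{L_\beta(x_0)}}\right)_{l=1}^{d+1}$$
has rank $d+1$ at that point. By analyticity, it is a submersion almost everywhere. It therefore maps the given non-null set to a non-null subset of $\mathbb R^{d+1}$.

Since $\nu_i$ is onto, this subset lies in the image of
$$a'\mapsto\big(\log q_i(x_l;a')-\log q_i(x_0;a')\big)_{l=1}^{d+1}.$$
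The latter map has rank at most $d$, so its image is null by Sard's theorem. This is a contradiction.

Thus all first derivatives of $L_\beta$ lie in $\mathcal T$. At $W=0$ the function $L_\beta$ is constant, so integration gives $L_\beta\in\mathcal T$ for all $\beta$. Put $W=\varepsilon eu^\top$ and differentiate $l$ times at $\varepsilon=0$. This gives
$$\xi^l\,\partial_e^l\log q_y(\gamma,b)\in\mathcal T.$$
If the derivative of order $n$ is not identically zero, neither are those of orders $1,\dots,n$. This proves the first claim.

If $s_i$ takes infinitely many values, so does some projection. Its powers are linearly independent, which gives $n\le d_i$. ∎

### B.6 Proof of Lemma 3

Let $\mathcal S_\eta$ be the span of the functions in Assumption 2(1) for node $i$. At a regular point $a'$ of $\nu_i$, we have $\mathcal S(a')=\mathcal S_{\nu_i(a')}$. Hence $\mathcal T\subset\mathcal S_\eta$ for a dense set of $\eta$. Since $\dim\mathcal S_\eta$ is constant, the inclusion holds for all $\eta$.

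Fix $T\in\mathcal T$ and a ratio chart at $f$, with points $x_0,\dots,x_{d_i}$. Move the logarithms of the coordinates at constant velocity $(T(x_l)-T(x_0))_l$. The derivative of the log-density along this path lies in $\mathcal S_\eta$, and has the same differences at these points as $T$. It therefore equals $T$ up to a constant. Consequently, $fe^{\alpha T}$ is proportional to a member of $F_i$ for small real $\alpha$.

By (R1) and Lemma 2, $\xi\in\mathcal T$. This proves (1).

For (2), Lemma 2 gives $1\le D\le d_i$. If $D=1$, write $q_y(\gamma,z)=q_y(\gamma,0)e^{z^\top S(y)}$. Normalization at $z$ and $-z$ gives
$$\int q_y(\gamma,0)\cosh(z^\top S(y))\,d\mu_j(y)=1.$$
Thus $S=0$ for every $\gamma$, a contradiction. So $D\ge2$. Lemma 2 also gives $\xi^D\in\mathcal T$. Hence $fe^{\pm t\xi^D}$ are both integrable for small $t$, which proves (2).

Whether $s_i$ takes finitely or infinitely many values, we now have $\mathbb E_fe^{t\xi^2}<\infty$ for some $t>0$. Thus $M$ is entire and $|M(\alpha)|\le e^{|\alpha|^2/(4t)}\,\mathbb E_fe^{t\xi^2}$. ∎

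### B.7 Proof of Lemma 4

Take a ratio chart for $F_j$ at $\nu_j(a_0)$, and fix $a$ with $\nu_j(a)$ in this chart. Define
$$V_y(\alpha,\varepsilon)=\mathbb E_f\big[\exp(\alpha\xi)\,q_y(a+\varepsilon\xi e)\big].$$

**Holomorphy.** The function $V_y$ is holomorphic on $\mathbb C\times\{|\varepsilon|<\varepsilon_y\}$ for some $\varepsilon_y>0$. If $s_i$ is finite-valued, the expectation is a finite sum. Otherwise, for $|\varepsilon|\le1$ the integrand is bounded by
$$q_y(a)\exp\big(|\alpha||\xi|+C_y|\varepsilon|(1+|\xi|^D)\big),$$
and Lemma 3(2) applies. In both cases,
$$V_y(\alpha,\varepsilon)=\sum_{n\ge0}\frac{\varepsilon^n}{n!}\,M^{(n)}(\alpha)\,\partial_e^nq_y(a). \tag{6}$$

**The identity near the origin.** For small real $(\alpha,\varepsilon)$, Lemma 3(1) and (R2) show that $y\mapsto V_y$ is proportional to a member of $F_j$. By Assumption 2(2), its parameter tends to $\nu_j(a)$ as $(\alpha,\varepsilon)\to0$. Hence
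$$V_y/V_{y_0}=\Phi_y(R(V)) \tag{7}$$
near the real origin. Now fix $y$, and extend $\Phi_y$ holomorphically to a ball around $R(q(a))$. Then (7) holds near the origin of $\mathbb C^2$.

**Continuation to the zero.** Let $\alpha^*$ be the zero, so that $M(\alpha^*+\zeta)=\kappa\zeta^k+O(\zeta^{k+1})$ with $\kappa\ne0$. Note that $\alpha^*\neq0$. By (6),
$$\widetilde V_y(\zeta,c)=\zeta^{-k}\,V_y(\alpha^*+\zeta,\ c\zeta)$$
is holomorphic on $\{|c\zeta|<\varepsilon_y\}$, and
$$\widetilde V_y(\zeta,0)=\zeta^{-k}M(\alpha^*+\zeta)\,q_y(a),\qquad \widetilde V_y(0,c)=\kappa\,(1+c\,\partial_e)^kq_y(a). \tag{8}$$

The entire function $\zeta^{-k}M(\alpha^*+\zeta)$ is nonzero at $-\alpha^*$ and at $0$. Its zeros are isolated. We can therefore choose a bounded connected open set $N\subset\mathbb C$ that contains both points and whose closure contains no zero.

By (8), $R(\widetilde V(\zeta,0))=R(q(a))$ on $\overline N$. For some $c_1>0$, both sides of
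$$\widetilde V_y/\widetilde V_{y_0}=\Phi_y(R(\widetilde V))$$
are consequently holomorphic on $N\times\{|c|<c_1\}$. They agree near $(-\alpha^*,0)$ by (7), so they agree throughout. Setting $\zeta=0$ shows that
$$g_{a,c}(y)=(1+c\,\partial_e)^kq_y(a)$$
satisfies equation (3) at $y$ for $|c|<c_1$.

**Construction of the maps.** The radius $c_1$ may depend on $a$ and $y$. Choose $O$ and $c_0$ so that $g_{a,c}(y_0)>0$ and $R(g_{a,c})\in U$ for $a\in O$ and real $|c|<c_0$. This choice involves only the finitely many chart points. Both sides of (3) are real analytic in $c$ on this interval, so (3) holds on the whole interval for every $y$.

Thus $g_{a,c}$ is proportional to $f_j(\cdot;\eta(a,c))$, with $\eta$ analytic. Since $g_{a,c}(y)=q_y(a+cke)+O(c^2)$, we have
$$\eta(a,c)=\nu_j(a+cke)+O(c^2).$$
Complete $\nu_j$ to analytic local coordinates $(\nu_j,\chi)$ at $a_0$. Let $m_c(a)$ be the point with coordinates $(\eta(a,c),\chi(a+cke))$. Then $m_c(a)=a+cke+O(c^2)$, and (4) holds with $\omega=q_{y_0}(m_c(a))/g_{a,c}(y_0)$. After shrinking $O$ and $c_0$, each $m_c$ is a local diffeomorphism. ∎

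### B.8 Proof of Lemma 5

Fix a regular point $a_0$ of $\nu_j$. Apply Lemma 4 to each coordinate vector $e_l$ of $\mathbb R^{m_j}$. This gives maps $m^l_c$ on a common neighborhood $O$, which may be taken arbitrarily small. Let
$$\mathcal J_r(a)=\operatorname{span}\{\,y\mapsto\partial_a^\beta q_y(a):|\beta|\le r\,\},$$
where derivatives are taken in all coordinates of $a$. Differentiating (4), and using that $m_c^l$ is a local diffeomorphism, gives
$$\mathcal J_r(m^l_c(a))\subset\mathcal J_{r+k}(a).$$
Consequently, if $a$ is reached from $a_0$ by $n$ such moves within $O$, then
$$q_j(\cdot;a)\in\mathcal J_{nk}(a_0). \tag{9}$$

Start with $\Sigma_0=\{a_0\}$. Suppose that $\Sigma_n\subset O$ is an $n$-dimensional submanifold whose points are reached in $n$ moves. If some $e_l$ is not tangent to $\Sigma_n$ at some point $a^*$, then the map $(a,c)\mapsto m^l_c(a)$, with $a\in\Sigma_n$, is an immersion near $(a^*,0)$. The image of a small neighborhood is a submanifold $\Sigma_{n+1}\subset O$ reached in $n+1$ moves.

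This process stops at some $n\le\dim A$. Every $e_l$ is then tangent to $\Sigma_n$ everywhere. Hence $\Sigma_n$ contains a set $\{\gamma'\}\times Z$ with $Z\subset\mathbb R^{m_j}$ open and nonempty.

By (9), the densities $q_j(\cdot;\gamma',z)$, $z\in Z$, span a space of dimension at most $L$, where $L$ depends only on $k$ and $\dim A$. Thus every determinant
$$\det\big[q_{y_u}(\gamma',z_v)\big]_{u,v=0}^{L}$$
vanishes when all $z_v$ lie in $Z$. By analyticity, it vanishes for all $z_v$.

Regular points are dense and $O$ is arbitrarily small, so this holds for a dense set of $\gamma'$. By continuity it holds for all $\gamma'$. ∎

### B.9 Proof of Corollary 1

The first two cases exclude both types by definition. In the third, a nonconstant finite-valued feature is not Gaussian. Moreover, for some $\gamma$ the continuous map $\nu_j(\gamma,\cdot)$ is nonconstant, so it takes infinitely many values. The corresponding densities are linearly independent, which excludes finite rank. ∎

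## Appendix C. Additional Examples and Details

The following two examples prove Proposition 1. In both, $s_1(x)=x$, and it suffices to verify (R1) and (R2).

### C.1 A Gaussian cause with a non-Gaussian effect

Let $F_1$ be the family of all nondegenerate Gaussians on $\mathbb R$. For the effect we use a version of the drift-diffusion model (Ratcliff, 1978). Start a Brownian motion at zero, and stop it when it reaches $\pm1$ or at time $1$, whichever comes first. Record its position and time, $y=(w,t)$. The state space is the arc
$$\{|w|=1,\ 0<t\le1\}\cup\{|w|\le1,\ t=1\},$$
and $\mu_2$ is the law of $y$ under zero drift.

Under drift $z$, the density is $e^{zw-z^2t/2}$ by Girsanov's theorem. Averaging over a drift with law $N(z,\tau)$ gives
$$f_2(y;z,\tau)=(1+\tau t)^{-1/2}\exp\left(\frac{\tau w^2+2zw-z^2t}{2(1+\tau t)}\right).$$
By analyticity in $\tau$, this is a density for every $\tau>-1$. Averaging it over $z\sim N(z_0,\sigma^2)$ gives $f_2(y;z_0,\tau+\sigma^2)$. Take $\gamma=\tau$ and the identity head. Then (R2) holds. Since $\log f_2$ is a concave quadratic in $z$, (R1) and Assumption 2(3) hold as well.

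On $\{t=1\}$, the coefficients of $w$ and $w^2$ in $\log f_2$ are $z/(1+\tau)$ and $\tau/(2+2\tau)$. This verifies Assumption 2(1). It also verifies Assumption 2(2), unless $\tau_n\to\infty$. In that case the limit is proportional to $t^{-1/2}e^{(w+\zeta)^2/(2t)}$ for some $\zeta\in\mathbb R$. Near $t=0$, the measure $\mu_2$ has density of order $t^{-3/2}e^{-1/(2t)}$ on each side of the arc. On at least one side $|w+\zeta|\ge1$, so the limit is not integrable.

All likelihood ratios within $F_2$ are bounded above and away from zero. This is false for any two distinct Gaussians, so no change of variable makes $F_2$ Gaussian.

### C.2 A binary cause with a continuous effect

Let $F_1$ be the Bernoulli family. On $[-1,1]$, take
$$f_2(y;\eta)=(1+\eta y)/2,\qquad\eta=\tanh z\in(-1,1).$$
Assumptions 1 and 2 hold; for Assumption 2(2), note that the limits at $\eta=\pm1$ vanish at an endpoint. Every posterior of a binary variable is Bernoulli, which gives (R1). The family $F_2$ is convex, which gives (R2). The ratio of any two distinct members is strictly monotone in $y$. ∎
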